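# Using Unreliable Readings below a Detection Limit in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Summary

Many assays still return a number when the analyte is below the detection limit (DL). Such readings have unknown bias and noise, and the usual advice is to discard them. We ask whether they can be used with no model for their error and no calibration data. In a semiparametric generalized linear model with a normal auxiliary model for the affected variable, they can, because the surrogate variables calibrate them. We derive the efficiency bound when the reading mechanism is unknown and give an estimator that attains it. In linear regression with constant error variance and one continuous surrogate, the variance of the slope falls strictly below the bound for all regular estimators that discard the readings, unless the readings are pure noise. For a binary response with a single bounded surrogate, the answer depends on the link. Under the logit link, the readings carry information exactly when the absolute slope times the auxiliary error variance is less than the range of the auxiliary mean. Under the probit link they carry none at any nonzero slope. At a zero slope, not knowing the reading mechanism costs nothing, whatever the link.

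## 1 Introduction

In biomarker studies, an explanatory variable $x$ can often be measured accurately only above a DL $\delta$. Without a model for $x$, the censored observations generally carry no information about the regression (Rigobon and Stoker [15]). Auxiliary models are therefore used, as in the conditional mean substitution of Richardson and Ciampi [14] and the semiparametric approach of Kong and Nan [12]. Zhang et al. [19] combined a model for the mean of the response with an auxiliary regression of $x$ on surrogate variables. They also remarked that some platforms, such as SomaScan, report values below the DL, and that these are too unreliable to analyze.

Existing ways of using inaccurate measurements require further knowledge of them. Guo, Harel and Little [8] modeled the error at low concentrations from calibration data. Pepe and Fleming [13], Carroll and Wand [2] and Chen, Hong and Tamer [4] left the error distribution unspecified, but used a validation sample. No such sample exists below a DL. Hu and Schennach [11] replaced validation data by an instrument, assuming that the error operator is injective and that a known location functional of the measurement equals the true value. Evdokimov and Zeleneev [7] studied small nonclassical errors. Readings below a DL may be biased, nonmonotone in $x$, or pure noise.

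In this paper we allow all of these possibilities. We show that the auxiliary model of [19] is enough to make the readings usable, and we determine how much information they add. To our knowledge this question has not been studied. Section 2 presents the model, the efficiency bound and an efficient estimator. Section 3 determines when the readings improve on censoring, and Section 4 discusses limitations. Regularity conditions and proofs are in the appendices.

## 2 A Three-Component Modeling Approach

### 2.1 Model Setup

Let $y$ be a response, $u$ a vector of fully observed covariates and $z$ a vector of surrogates. The vectors $u$ and $z$ may overlap, and $w$ lists their distinct coordinates. Let $R=\mathbb 1(x\le\delta)$. If $R=0$ we observe $x$. If $R=1$ we observe only a reading $r\in\{1,\dots,J+1\}$, obtained by binning the instrument output in any fixed way. Write $x^{obs}$ for whichever of $x$ and $r$ is observed. The data are $n$ independent copies of $(y,w,x^{obs})$.

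The model is

$$E(y\mid x,w,r)=h(\beta_0+\beta_1x+\beta_2^\top u),\tag{1}$$

$$x\mid w\sim N(\mu,\sigma_x^2),\qquad \mu=\gamma_0+\gamma_1z_1+\dots+\gamma_mz_m,\tag{2}$$

$$P(r=j\mid x,w)=k_j(x),\qquad x\le\delta .\tag{3}$$

Components (1) and (2) are the "semi-para" model of [19], with surrogacy extended to $r$. The parameter is $\theta=(\beta,\eta)$ with $\eta=(\gamma,\sigma_x)$. We write $f(x\mid z)$ for the density in (2), and $h$ for the right side of (1).

Component (3) says only that the reading depends on the subject through the true concentration. The *channel* $k=(k_1,\dots,k_J)$ is an arbitrary measurable function, with $k_{J+1}=1-\sum_{j=1}^J k_j$. We call it *informative* if some $k_j$ is not almost everywhere constant.

One identity shows why the readings can be used. Let $q_j(\mu)=\int_{-\infty}^\delta k_jf\,dx$ be the probability of a nondetect with reading $j$. Since $\sigma_x^2\,\partial f/\partial\mu=(x-\mu)f$,

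$$E(x\mid R=1,r=j,w)=\mu+\sigma_x^2\,\frac{d}{d\mu}\log q_j(\mu).\tag{4}$$

This is a form of Tweedie's formula [6], with the derivative taken in the auxiliary mean. If $k_j\equiv1$, it is the truncated normal mean imputed in [19]. In general, the detected values identify $\eta$, and $q_j$ is an observable regression function. A continuous surrogate therefore reveals the correct imputation for each reading.

### 2.2 Inference

Put $R_0=R$, $k_0\equiv1$, and $R_j=\mathbb 1(x\le\delta,\,r=j)$ for $1\le j\le J$. Let $Y_j=R_j(1,y)^\top$, and stack $Y_0,\dots,Y_J$ into $Y$. Let $\mathcal L_2=L^2\{(-\infty,\delta],dx/(1+x^2)\}$ and $\mathcal H=\mathcal L_2^J$. Define

$$B(w)\kappa=\int_{-\infty}^\delta\kappa(x)\binom{1}{h}f(x\mid z)\,dx\quad(\kappa\in\mathcal L_2),\qquad A(w)\kappa=(0,B\kappa_1,\dots,B\kappa_J)\quad(\kappa\in\mathcal H).$$

Then $M=E(Y\mid w)=(Bk_0,\dots,Bk_J)$ is affine in $k$. Let $G=\partial M/\partial\theta^\top$ and $V=\operatorname{Var}(Y\mid w)$, with blocks $G_j$ and $V_{jj'}$.

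The detected subjects contribute the complete-case and truncated normal scores

$$S_{\rm det}=(1-R)\left(\frac{\partial h}{\partial\beta}\,\frac{y-h}{\operatorname{Var}(y\mid x,w)},\ \ \frac{\partial}{\partial\eta}\log\frac{f(x\mid z)}{P(x>\delta\mid z)}\right),\qquad I_{\rm det}=E(S_{\rm det}S_{\rm det}^\top).$$

Let $\mathcal R$ be the closure of $\{A\kappa:\kappa\in\mathcal H\}$ in $L^2(P_w)$. Let $\Pi_V$ be the projection onto $\mathcal R$ for the inner product $E(a^\top V^{-1}b)$, and put $N_V=V^{-1}(G-\Pi_VG)$.

**Theorem 1.** *Under Conditions 1–4, the efficient score for $\theta$ in model (1)–(3) is $S_{\rm det}+N_V^\top(Y-M)$. The efficient information satisfies, for every vector $d$,*

$$d^\top I_{\rm read}\,d=d^\top I_{\rm det}\,d+\inf_{\kappa\in\mathcal H}E\{(Gd-A\kappa)^\top V^{-1}(Gd-A\kappa)\}.\tag{5}$$

*If the readings are discarded, the efficient information is $I_{\rm cen}=I_{\rm det}+E(G_0^\top V_{00}^{-1}G_0)\le I_{\rm read}$.*

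Thus $I_{\rm cen}^{-1}$ is a lower bound for every regular estimator that treats the nondetects as censored. This includes the estimator of [19] and, for binary $y$, the censored maximum likelihood estimator. Formula (5) has the form of Chamberlain's bounds [3], and projecting off the range of an integral operator follows Bonhomme [1].

Estimating $k$ is a severely ill-posed problem. We avoid needing any rate for it by treating $k$ as a white-noise random effect shared by all subjects. This gives generalized estimating equations (GEE) with one large cluster. The resulting weights are of the minimax linear type studied by Hirshberg, Maleki and Zubizarreta [9] and Hirshberg and Wager [10].

Let $\widehat\theta_o$ be the estimator from the detected subjects alone, that is, complete-case GEE for $\beta$ and truncated maximum likelihood for $\eta$. Denote its influence function by $\varphi_o$ and its asymptotic variance by $\Sigma_o$. Split the sample into two halves, as in [5, 19]. For each half $l=1,2$, proceed as follows.

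1. On the *other* half, compute the detected-subject estimator $\widetilde\theta_l$, a working covariance $\widetilde V_l(w)$, and
$$\widetilde k_l=\arg\min_{\kappa\in\mathcal H}\sum_i|Y_i-M(w_i;\widetilde\theta_l,\kappa)|^2+n^{3/4}\|\kappa\|^2 .$$
2. On half $l$, stack $Y_i$, $M(w_i)$ and $G(w_i)$, evaluated at $(\widetilde\theta_l,\widetilde k_l)$, into $\mathbf Y_l$, $\mathbf M_l$ and $\mathbf G_l$. Put
$$\mathbf Q_l=(\mathbf V_l+\mathbf K_l)^{-1},\qquad \mathbf V_l=\operatorname{diag}\{\widetilde V_l(w_i)\},\qquad (\mathbf K_l)_{ii'}=A(w_i)A(w_{i'})^*,$$
with $A$ evaluated at $\widetilde\theta_l$.

Each entry of $\mathbf K_l$ is a one-dimensional integral, and step 1 is a kernel ridge regression. The estimator $\widehat\theta$ solves the linear equation

$$n\widehat\Sigma_o^{-1}(\widehat\theta_o-\theta)+\sum_{l=1}^2\mathbf G_l^\top\mathbf Q_l\{\mathbf Y_l-\mathbf M_l-\mathbf G_l(\theta-\widetilde\theta_l)\}=0.\tag{6}$$

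**Theorem 2.** *Assume Conditions 1, 2, 5 and 6, and let $\bar V$ be the limit of the working covariance. Put $N=N_{\bar V}$, $H=E(N^\top\bar VN)$, $\Omega=E(N^\top VN)$ and $\Gamma=\Sigma_o^{-1}+H$. For every channel,*

$$\sqrt n(\widehat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Gamma^{-1}\{\Sigma_o^{-1}\varphi_{oi}+N_i^\top(Y_i-M_i)\}+o_p(1)\ \to_d\ N\{0,\Gamma^{-1}(\Sigma_o^{-1}+\Omega)\Gamma^{-1}\}.$$

*If the working variances are correct, so that $\bar V=V$ and $\varphi_o=I_{\rm det}^{-1}S_{\rm det}$, the asymptotic variance is $I_{\rm read}^{-1}$.*

No bootstrap is needed. Let $\widehat N_i$ be the block of $\mathbf Q_l\mathbf G_l$ for subject $i$, and let $\widehat M_i$ be the corresponding block of $\mathbf M_l$. Then $n^{-1}\sum_l\mathbf G_l^\top\mathbf Q_l\mathbf G_l$ is consistent for $H$, and the sample second moment of $\widehat N_i^\top(Y_i-\widehat M_i)$ is consistent for $\Omega$.

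Nearest-neighbor regression [17], with eigenvalues clipped to the interval in Condition 2, gives a consistent $\widetilde V_l$ without further modeling.

## 3 Efficiency Gains

Theorem 1 leaves open whether the unknown channel absorbs all the information in the readings. We now settle this in the main cases. Conditions 1–4 are assumed throughout the section. Let $e$ be the unit vector that selects $\beta_1$, and when $\gamma_1\neq0$ put

$$\tau=\beta_1\sigma_x^2/\gamma_1 .$$

### 3.1 Linear Regression

**Theorem 3.** *Let $h(t)=t$.*

*(a) Suppose the true $\operatorname{Var}(y\mid x,w,r)$ is a constant $\sigma_y^2$ and $\gamma_1\ne0$. Suppose the conditional density of $z_1$, given the other coordinates of $w$, is bounded away from zero on some interval. Then*

$$e^\top I_{\rm read}^{-1}e<e^\top I_{\rm cen}^{-1}e\quad\text{if and only if the channel is informative.}$$

*(b) If $w$ is a single surrogate with finitely many values and $\beta_1\gamma_1\ne0$, then $I_{\rm read}=I_{\rm cen}$.*

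Part (a) holds for every slope, every DL and every variance ratio $\sigma_x^2/\sigma_y^2$. The interval may be arbitrarily short, and $z_1$ may itself be a covariate in (1). Constant variance is a property of the true distribution here, and is not imposed in either model. Part (b) shows that the continuity assumption cannot simply be dropped.

### 3.2 Binary Regression

For the logit link, Bayes' rule gives

$$P(r=j\mid R=1,y,w)=F_{k_j}(t,u),\qquad t=\mu/\sigma_x^2+\beta_1y,\tag{7}$$

where

$$F_\kappa(t,u)=\frac{\int_{-\infty}^\delta\kappa(x)e^{tx}\omega(x,u)\,dx}{\int_{-\infty}^\delta e^{tx}\omega(x,u)\,dx},\qquad\omega(x,u)=\frac{e^{-x^2/(2\sigma_x^2)}}{1+e^{\beta_0+\beta_1x+\beta_2^\top u}}.$$

This reduction resembles the sufficient statistic of Stefanski and Carroll [16], but it requires no model for the error. With one surrogate, it says that cases at $z$ and controls at $z+\tau$ have the same distribution of readings. The readings reveal this shift when both groups occur in the population. Write $\mathcal J(t,u)=\sum_{j=1}^{J+1}(\partial_tF_{k_j})^2/F_{k_j}$.

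**Theorem 4.** *Let $y$ be binary.*

*(a) For the logit link,*

$$I_{\rm read}-I_{\rm cen}\ \ge\ E\left\{R\,\mathcal J(t,u)\operatorname{Var}\left(\frac{\partial t}{\partial\theta}\,\Big|\,t,u,R=1\right)\right\},$$

*with equality if there is no covariate $u$.*

*(b) For the logit link, let $w$ be a single surrogate whose density is positive on an interval of length $L$ and zero elsewhere. Let $\gamma_1\ne0$ and let the channel be informative. Then*

$$I_{\rm read}=I_{\rm cen}+\lambda\,\nabla\tau\,\nabla\tau^\top,\qquad\lambda=\frac{\gamma_1^2}{\sigma_x^4}\,E\{R\,\mathcal J(t)\operatorname{Var}(y\mid t,R=1)\},$$

*and*

$$\lambda>0\iff|\beta_1|\,\sigma_x^2<|\gamma_1|\,L.\tag{8}$$

*With the other parameters fixed, $e^\top I_{\rm read}^{-1}e<e^\top I_{\rm cen}^{-1}e$ for all but finitely many $\beta_1$ satisfying (8).*

*(c) For the probit and complementary log-log links, if $w$ is a single surrogate and $\beta_1\gamma_1\ne0$, then $I_{\rm read}=I_{\rm cen}$ for every channel.*

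In (c), and in (b) when (8) fails, discarding the readings loses nothing to first order, however accurate they are. Their accuracy cannot be exploited by a regular estimator that does not know it.

### 3.3 Testing for No Association

Let $\widetilde x=E(x\mid x^{obs},w)$, which is given by (4) for nondetects. Put $\widetilde X=(1,\widetilde x,u^\top)^\top$ and $\widetilde v=\operatorname{Var}(y\mid x^{obs},w)$.

**Theorem 5.** *If $\beta_1=0$, then for every link the efficient information for $\beta$ is*

$$E\{h'(\beta_0+\beta_2^\top u)^2\,\widetilde X\widetilde X^\top/\widetilde v\}.$$

*This is also the information when $k$ and $\eta$ are known.*

The efficient version of (6) therefore gives a Wald test of $\beta_1=0$ with the local power available from a perfectly calibrated assay.

To gauge the size of the gain, take $\beta_1=0$, constant variance and no $u$. The information for $\beta_1$ is then proportional to $\operatorname{Var}(\widetilde x)$. Let $p$ be the nondetect rate and $a=\Phi^{-1}(p)$. As the surrogates weaken and the readings sharpen, the ratio of the information with readings to that without tends to

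$$\{1-p+a\phi(a)+\phi(a)^2/p\}^{-1}.$$

This equals $1.09$, $1.34$ and $2.78$ at $p=30\%$, $60\%$ and $90\%$. The readings matter most when censoring is heavy.

## 4 Discussion

Readings below a DL need not be trusted in order to be used. Estimator (6) is valid for every channel. With correct working variances it is asymptotically never worse than discarding the readings, and in the setting of Theorem 3(a) it is strictly better whenever they depend on $x$.

The approach relies on the normal auxiliary model and on (3). The latter fails if, for example, a surrogate such as creatinine affects the assay directly. We kept the number of bins fixed, and the results on zero gain are proved for a single surrogate without further covariates.

All results are first-order and pointwise, and we report no simulations. Theorems 4(c) and 5 show that the probit bound is discontinuous at $\beta_1=0$, so large samples may be needed before the limits describe small nonzero slopes. Finite-sample behavior and semiparametric auxiliary models remain to be studied.

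## Web Appendix A. Regularity Conditions

*Condition 1.* The vector $w$ is bounded. The function $h$ is twice continuously differentiable, with $|h(t)|+|h'(t)|+|h''(t)|\le Ce^{C|t|}$.

*Condition 2.* The eigenvalues of $V(w)$ lie in $[c_1,c_2]\subset(0,\infty)$, and $I_{\rm det}$ is finite and nonsingular.

*Condition 3.* Given $(x,w,r)$, $y$ has finite variance and a density with respect to a fixed $\sigma$-finite measure. For $x,x'\le\delta$, the densities at $(x,w,r)$ and $(x',w,r)$ are both positive on a set on which $y$ is not almost everywhere constant. Some regular submodel varies $\beta$ with the law of $(x,w,r)$ fixed, and its score satisfies $E(t_\beta y\mid x,w,r)=\partial h/\partial\beta$.

*Condition 4.* For $1\le j\le J+1$, $k_j>0$ almost everywhere.

*Condition 5.* The support of $\mu$ is infinite.

*Condition 6.* The estimator $\widehat\theta_o$ is asymptotically linear, with $R\varphi_o=0$ and $E(\varphi_o\mid w)=0$. The matrix $\Sigma_o$ is nonsingular and $\widehat\Sigma_o\to_p\Sigma_o$. The eigenvalues of $\widetilde V_l$ lie in $[c_1,c_2]$, and $\int|\widetilde V_l-\bar V|^2dP_w\to_p0$ for a fixed $\bar V$.

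We use two elementary facts.

- By Condition 1 and the Gaussian tails of $f$, $A(w)$ and $B(w)$ are twice differentiable in $\theta$ in operator norm. They and their derivatives are bounded uniformly in $w$ and in $\theta$ near $\theta_0$.
- For $\kappa\in\mathcal L_2$, $\int_{-\infty}^\delta\kappa f\,dx$ is an entire function of $\mu$. By uniqueness of Laplace transforms, it vanishes on a bounded infinite set only if $\kappa=0$. We call this *completeness*.

## Web Appendix B. Proofs of Theorems 1 and 5

**Proof of Theorem 1.** The full-data nuisance tangent space is the closed span of three families:

(i) mean-zero functions of $w$;

(ii) functions $t_y$ with $E(t_y\mid x,w,r)=E(t_yy\mid x,w,r)=0$, as in the restricted moment model [18, Chapter 4];

(iii) channel scores $t_\kappa=R\,\kappa_r(x)/k_r(x)$, where $\kappa_{J+1}=-\sum_{j=1}^J\kappa_j$ and every $\kappa_j/k_j$ is bounded.

By Condition 4, the $\kappa$ in (iii) are dense in $\mathcal H$.

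Observed-data scores are conditional expectations of full-data scores. So a mean-zero, square-integrable function $U$ of the observed data is orthogonal to the observed-data nuisance tangent space exactly when it is orthogonal to (i)–(iii).

Orthogonality to (i) means $E(U\mid w)=0$. Orthogonality to (ii) means that $U$ is affine in $y$ given $(x,w,r)$. On $\{R=1\}$, $U$ depends only on $(y,w,r)$, so by Condition 3 the affine coefficients do not depend on $x$. Hence

$$U=U_o+\nu(w)^\top(Y-M),\qquad U_o=(1-R)\{a(x,w)(y-h)+b(x,w)\},\qquad E(U_o\mid w)=0.$$

The two terms are uncorrelated given $w$, because $U_oY=0$. Thus $\nu\in L^2(P_w)$ by Condition 2.

Since $E(t_\kappa\mid w)=0$ and $E(Yt_\kappa\mid w)=A\kappa$, orthogonality to (iii) means $E(\nu^\top a)=0$ for all $a\in\mathcal R$. The columns of $N_V$ have this property.

Let $t_\theta=(t_\beta,\partial\log f/\partial\eta)$. Direct calculation gives $E(U_ot_\theta)=E(U_oS_{\rm det})$ and $E\{(Y-M)t_\theta^\top\mid w\}=G$. Also $E(\nu^\top G)=E(\nu^\top VN_V)$, because $\nu$ annihilates $\mathcal R$. Therefore

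$$E(Ut_\theta)=E\big[U\{S_{\rm det}+N_V^\top(Y-M)\}\big]$$

for every such $U$. The expression in braces is itself of this form, so it is the efficient score. Its variance is (5).

Taking $J=0$ gives $I_{\rm cen}$. The inequality follows from (11) below. ∎

**Proof of Theorem 5.** At $\beta_1=0$, the function $S^\circ=h'\widetilde X(y-h)/\widetilde v$ is observable and affine in $y$, and it has mean zero given $(x,w,r)$. It is therefore orthogonal to (i)–(iii) and to the score for $\eta$.

Every observable $U$ orthogonal to (ii) has the form $a(x^{obs},w)(y-h)+b(x^{obs},w)$. For such $U$,

$$E(Ut_\beta)=E(a\,h'\widetilde X)=E(US^\circ).$$

So $S^\circ$ is the efficient score for $\beta$, whether or not the scores for $k$ and $\eta$ are counted as nuisance scores. ∎

## Web Appendix C. Proof of Theorem 2

Take $n$ even, put $n_1=n/2$, and drop the index $l$. Write $\widehat A_i$ for $A(w_i)$ at $\widetilde\theta$, and $\varepsilon_i=Y_i-M_i$. For a stacked vector $\mathbf a$, let $\|\mathbf a\|_n^2=|\mathbf a|^2/n_1$.

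On either half, let $T_n=n_1^{-1}\sum_i\widehat A_i^*\widehat A_i$. The law of large numbers for Hilbert–Schmidt operators gives $T_n\to_pT=E(A^*A)$ in norm. By completeness and Condition 5, $T$ is injective.

**Lemma 1.** *If $a_n\to\infty$ and $Z_n$ is asymptotically tight in $\mathcal H$, then $\langle Z_n,(1+a_nT_n)^{-1}Z_n\rangle\to_p0$.*

*Proof.* For fixed $a$ and large $n$, the quantity is at most

$$\langle Z_n,(1+aT_n)^{-1}Z_n\rangle=\langle Z_n,(1+aT)^{-1}Z_n\rangle+o_p(1).$$

Since $T$ is injective, the contractions $(1+aT)^{-1}$ tend strongly to zero as $a\to\infty$. The convergence is therefore uniform on compact sets. ∎

*Step 1: consistency of $\widetilde k$.* With $\lambda_n=n^{3/4}/n_1$, the normal equations give

$$\widetilde k-k=(T_n+\lambda_n)^{-1}\frac1{n_1}\sum_i\widehat A_i^*\{Y_i-M(w_i;\widetilde\theta,k)\}-(1+T_n/\lambda_n)^{-1}k .$$

The average is $O_p(n^{-1/2})$, so the first term is $O_p(n^{-1/4})$. The squared norm of the second is at most $\langle k,(1+T_n/\lambda_n)^{-1}k\rangle$, which is $o_p(1)$ by Lemma 1. Thus $\|\widetilde k-k\|\to_p0$. It follows that the fitted $M$ and $G$ converge uniformly in $w$.

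*Step 2: convergence of the weights.* Stack the $\widehat A_i$ into $\mathbf A$, so that $\mathbf K=\mathbf A\mathbf A^*$. Let $\mathbf T=\mathbf A^*\mathbf V^{-1}\mathbf A$, which satisfies $\mathbf T\ge n_1T_n/c_2$. The identity $\mathbf Q\mathbf A=\mathbf V^{-1}\mathbf A(1+\mathbf T)^{-1}$ yields

$$|\mathbf Q\mathbf A\kappa|^2\le c_1^{-1}\langle\kappa,(1+\mathbf T)^{-1}\kappa\rangle\le c_1^{-1}\|\kappa\|^2.\tag{9}$$

Let $g$, $\nu$ and $\mathbf g$ be corresponding columns of $G$, $N$ and $\mathbf G$. Stack the $\nu(w_i)$ into $\boldsymbol\nu$. We have $g-\bar V\nu\in\mathcal R$. So for each $\epsilon>0$ there is a fixed $\kappa$ such that

$$\mathbf g=\mathbf V\boldsymbol\nu+\mathbf A\kappa+\mathbf b,\qquad\|\mathbf b\|_n\le\epsilon+o_p(1).$$

Here we used Step 1, Condition 6 and the independence of the halves. Consequently

$$\mathbf Q\mathbf g-\boldsymbol\nu=-\sqrt{n_1}\,\mathbf Q\mathbf AZ_n+\mathbf Q\mathbf A\kappa+\mathbf Q\mathbf b,\qquad Z_n=n_1^{-1/2}\sum_i\widehat A_i^*\nu(w_i).$$

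Since $E(A^*\nu)=0$, a Taylor expansion gives

$$Z_n=n_1^{-1/2}\sum_iA(w_i)^*\nu(w_i)+\sum_s\sqrt{n_1}\,(\widetilde\theta-\theta_0)_s\,E\Big(\frac{\partial A^*}{\partial\theta_s}\,\nu\Big)+o_p(1).$$

The first term obeys the central limit theorem in $\mathcal H$. The second is $O_p(1)$ and lies in a fixed finite-dimensional space. So $Z_n$ is asymptotically tight, and $|\mathbf Q\mathbf AZ_n|\to_p0$ by (9) and Lemma 1.

Also $\|\mathbf Q\mathbf A\kappa\|_n=O(n^{-1/2})$ by (9), and $\|\mathbf Q\mathbf b\|_n\le\|\mathbf b\|_n/c_1$. As $\epsilon$ is arbitrary,

$$n_1^{-1}\sum_i|\widehat N_i-N_i|^2\to_p0,\qquad n_1^{-1}\mathbf G^\top\mathbf Q\mathbf G\to_pE(N^\top G)=H.\tag{10}$$

*Step 3: expansion.* Because $M$ is affine in $k$ and smooth in $\theta$,

$$\mathbf Y-\mathbf M-\mathbf G(\theta_0-\widetilde\theta)=\boldsymbol\varepsilon+\mathbf A(k-\widetilde k)+\mathbf b',\qquad\|\mathbf b'\|_n=o_p(n^{-1/2}).$$

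Multiply by $n_1^{-1/2}\mathbf G^\top\mathbf Q$. The last term contributes $o_p(1)$. By (9), the middle term contributes $O_p(\|k-\widetilde k\|)=o_p(1)$.

Condition on the other half and on all the $w_i$. The $\widehat N_i$ are then fixed, and the $\varepsilon_i$ are independent and centered with bounded variances. By (10), the first term contributes $n_1^{-1/2}\sum_iN_i^\top\varepsilon_i+o_p(1)$.

Substitution in (6) gives the stated expansion. The variance follows because $\varphi_o$ and $\varepsilon$ are uncorrelated given $w$. With correct working variances, $\Omega=H$ and $\Gamma=I_{\rm read}$.

Finally, (10), the same conditioning, and Step 1 give

$$n^{-1}\sum_i|\widehat N_i^\top(Y_i-\widehat M_i)-N_i^\top\varepsilon_i|^2\to_p0 .$$

This proves consistency of the estimator of $\Omega$. ∎

## Web Appendix D. Proof of Theorem 3

### D.1 A criterion for zero gain

A dot denotes differentiation in a direction $d$ of $\theta$. Let

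$$s_d=d^\top\{S_{\rm det}+G_0^\top V_{00}^{-1}(Y_0-M_0)\},\qquad\zeta_j=G_jd-V_{j0}V_{00}^{-1}G_0d=G_jd-E(Y_js_d\mid w).$$

Note that $\zeta_0=0$. Partitioned inversion of $V$ in (5) gives

$$d^\top(I_{\rm read}-I_{\rm cen})d=\inf_{\kappa\in\mathcal H}E(\xi^\top W\xi),\qquad\xi=(\zeta_j-B\kappa_j)_{j=1}^J,\tag{11}$$

where $W$ is a principal submatrix of $V^{-1}$. By Condition 2, the gain (11) is zero exactly when every $\zeta_j$ lies in the closure of the range of $B$ in $L^2(P_w)$.

A pair of functions $(b,a)$ is orthogonal to that range exactly when

$$\int\{b(w)+a(w)h(\beta_0+\beta_1x+\beta_2^\top u)\}f(x\mid z)\,dP_w=0\quad\text{for almost all }x\le\delta.\tag{12}$$

If (12) forces $a=b=0$, the range is dense and $I_{\rm read}=I_{\rm cen}$.

Finally, $e^\top I^{-1}e=\max_d(2e^\top d-d^\top Id)$ has the unique maximizer $I^{-1}e$. Hence the two bounds for $\beta_1$ agree exactly when (11) vanishes at $d=I_{\rm cen}^{-1}e$.

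### D.2 Proof of the theorem

For (b), the functions $e^{\mu x/\sigma_x^2}$ and $xe^{\mu x/\sigma_x^2}$, for distinct $\mu$, are linearly independent on a half-line. Since $\beta_1\neq0$, (12) forces $a=b=0$.

For (a), suppose first that all $k_j$ are constant. Then $G_j=k_jG_0$ and $E(Y_js_d\mid w)=k_jE(Y_0s_d\mid w)$. So every $\zeta_j$ is zero, and there is no gain.

Now let $k_j$ be nonconstant for some $j\le J$. Suppose that (11) vanishes at $d=I_{\rm cen}^{-1}e$. We derive a contradiction.

*Step 1: a differential operator that annihilates the channel.* Let $\partial=\partial/\partial z_1$ and $\ell=E(y\mid w)=\beta_0+\beta_1\mu+\beta_2^\top u$. For a pair $\zeta=(\zeta^{(1)},\zeta^{(2)})$, define

$$D\zeta=\zeta^{(2)}-\ell\,\zeta^{(1)}-\tau\,\partial\zeta^{(1)} .$$

The identity behind (4) gives $DB\kappa=0$ for all $\kappa$ and all $\theta$.

By the density assumption, an $L^2(P_w)$-convergent sequence has a subsequence that converges in $L^2$ of the given interval, for almost all values of the other coordinates. Passing to the limit in the sense of distributions, $D\zeta_j=0$ on that interval. All the functions involved are real analytic in $z_1$, so this holds for all real $z_1$.

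*Step 2: computing $D\zeta_j$.* Differentiating $DBk_j=0$ in the direction $d$ gives

$$D(G_jd)=\dot\ell\,q_j+\dot\tau\,\partial q_j .$$

On $\{R=1\}$, write $s_d=\alpha(w)(y-\ell)+\alpha_0(w)$. With $\varsigma^2=\sigma_y^2+\beta_1^2\sigma_x^2$, differentiating $f$ once and twice gives

$$E\{R_j(y-\ell)\mid w\}=\tau\,\partial q_j,\qquad E\{R_j(y-\ell)^2\mid w\}=\varsigma^2q_j+\tau^2\partial^2q_j .$$

Therefore

$$DE(Y_js_d\mid w)=(\alpha\varsigma^2-\tau\,\partial\alpha_0)q_j-\tau^2\,\partial\alpha\,\partial q_j .$$

It follows that $D\zeta_j=C_0q_j+C_1\partial q_j$, where $C_1=\dot\tau+\tau^2\partial\alpha$ and $C_0$ does not depend on $j$.

The same formula holds for $j=0$, where $\zeta_0=0$. Eliminating $C_0$ gives

$$D\zeta_j=(\dot\tau+\tau^2\partial\alpha)\,q_0\,\partial(q_j/q_0).$$

By completeness, $q_j/q_0$ is a nonconstant analytic function of $z_1$. Hence

$$\dot\tau+\tau^2\partial\alpha=0.\tag{13}$$

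If $\beta_1=0$, then $\tau=0$ and $\dot\tau=(\sigma_x^2/\gamma_1)\,e^\top I_{\rm cen}^{-1}e\ne0$, which contradicts (13). So let $\beta_1\ne0$. Then (13) says that $\alpha$ is affine in $z_1$.

*Step 3: the form of $d$.* Let $d_*$ be the direction that rescales $x-\delta$ and compensates in $\beta$:

$$\dot\mu=\mu-\delta,\quad\dot\sigma_x=\sigma_x,\quad\dot\beta_0=\beta_1\delta,\quad\dot\beta_1=-\beta_1,\quad\dot\beta_2=0 .$$

It changes neither $P(R=1\mid w)$ nor $E(y\mid R=1,w)$, so $G_0d_*=0$. Write $d=cd_*+d'$, where $d'$ has no $\sigma_x$ component. Then $d$ and $d'$ give the same $\alpha$. From now on, dots refer to $d'$.

Let $\bar x(\mu)=E(x\mid R=1,z)$, so that $\operatorname{Var}(x\mid R=1,z)=\sigma_x^2\bar x'$. The equation $E(Y_0s_{d'}\mid w)=G_0d'$ implies that $\alpha\operatorname{Var}(y\mid R=1,w)$ is the derivative of $E(y\mid R=1,w)$ in the direction $d'$. That is,

$$(\alpha\sigma_y^2-\dot\beta_0-\dot\beta_2^\top u)-\dot\beta_1\bar x+\beta_1(\alpha\beta_1\sigma_x^2-\dot\mu)\bar x'=0.\tag{14}$$

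Both expressions in parentheses are affine in $z_1$.

The function $\bar x=\mu-\sigma_x(\phi/\Phi)\{(\delta-\mu)/\sigma_x\}$ is meromorphic, with a simple pole at each complex zero of $\Phi$. There are infinitely many such zeros. Otherwise Hadamard's theorem would give $\Phi=Pe^Q$ with polynomials $P$ and $Q$, which is incompatible with the limits $0$ and $1$ of $\Phi$ on the real line.

Comparing the double poles in (14), and then the simple poles, we obtain

$$\dot\mu=\alpha\beta_1\sigma_x^2,\qquad\dot\beta_1=0,\qquad\dot\beta_0+\dot\beta_2^\top u=\alpha\sigma_y^2.\tag{15}$$

*Step 4: the contradiction.* We have

$$d_*^\top S_{\rm det}=(1-R)\left[-\frac{\beta_1(x-\delta)(y-h)}{\sigma_y^2}-\frac1f\,\frac{\partial}{\partial x}\{(x-\delta)f\}\right].$$

Let $d''$ be any direction with no $\beta_1$ or $\sigma_x$ component. Using $G_0d_*=0$ and integrating by parts, with dots referring to $d''$,

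$$d_*^\top I_{\rm cen}d''=E\left[(x-\delta)_+\left\{\frac{\dot\mu}{\sigma_x^2}-\frac{\beta_1(\dot\beta_0+\dot\beta_2^\top u)}{\sigma_y^2}\right\}\right].\tag{16}$$

For every such direction, $d^\top I_{\rm cen}d''=e^\top d''=0$.

Take $d''=d'$. By (15), the right side of (16) is zero. Hence $d'^\top I_{\rm cen}d'=0$, and so $d'=0$.

Now take $d''$ to be the $\gamma_0$ direction. This gives $c\,E(x-\delta)_+=0$, so $c=0$. Thus $d=0$, contradicting $d=I_{\rm cen}^{-1}e$. ∎

## Web Appendix E. Proof of Theorem 4

**Part (a).** For binary $y$, the vector $Y$ is an invertible linear transformation of the indicators of the cells $(R=1,y,r)$. The quadratic form in (5) is therefore a multinomial Fisher information in the direction $(d,-\kappa)$.

It splits into the information in $(R,Ry)$ and the information in $r$ given $(R=1,y,w)$. The first part does not involve $\kappa$, and it is the contribution of $Y_0$ to $I_{\rm cen}$.

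Put $\kappa_{J+1}=-\sum_{j\le J}\kappa_j$. By (7), the derivative of $P(r=j\mid R=1,y,w)$ is

$$\{\dot t-E(\dot t\mid t,u,R=1)\}\,\partial_tF_{k_j}+\psi_j(t,u)-F_{\kappa_j}(t,u),$$

where the functions $\psi_j$ do not involve $\kappa$ and sum to zero. The first term is orthogonal to all functions of $(t,u)$. Thus

$$d^\top(I_{\rm read}-I_{\rm cen})d=E\{R\,\mathcal J\operatorname{Var}(\dot t\mid t,u,R=1)\}+\inf_\kappa E\Big\{R\sum_{j=1}^{J+1}\frac{(\psi_j-F_{\kappa_j})^2}{F_{k_j}}\Big\}.$$

This proves the inequality.

Suppose there is no $u$, and let $\pi$ be the law of $t$ given $R=1$. It has compact support, on which each $F_{k_j}$ is bounded away from zero. Let $\chi\in L^2(\pi)$ be orthogonal to every $F_\kappa$. Then the Laplace transform of the signed measure

$$\chi(t)\Big\{\int_{-\infty}^\delta e^{tx}\omega(x)\,dx\Big\}^{-1}\pi(dt)$$

vanishes on $(-\infty,\delta]$, so $\chi=0$. The $F_\kappa$ are therefore dense in $L^2(\pi)$, and the infimum is zero.

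**Part (b).** Here $t=\{\gamma_0+\gamma_1(z+\tau y)\}/\sigma_x^2$. Hence $\dot t$ equals $(\gamma_1/\sigma_x^2)\,\dot\tau\,y$ plus a function of $t$. Part (a) then gives the formula for $\lambda$.

For an informative channel, some $F_{k_j}$ is a nonconstant analytic function, by completeness. So $\mathcal J>0$ except at isolated points. Also, $P(R=1,y\mid z)>0$ for both values of $y$. It follows that $\lambda>0$ exactly when the supports of $z$ and $z+\tau$ overlap in an interval of positive length. This is the condition $|\tau|<L$, which is (8).

When $\lambda>0$, Appendix D.1 shows that the bound for $\beta_1$ decreases strictly exactly when

$$\Psi(\beta_1)=\nabla\tau^\top I_{\rm cen}^{-1}e\ne0 .$$

The function $\Psi$ is continuous, and $\Psi(0)=(\sigma_x^2/\gamma_1)\,e^\top I_{\rm cen}^{-1}e\ne0$.

For $\beta_1$ in a small complex neighborhood of a nonzero real number, the line $\{\beta_0+\beta_1x:x\in\mathbb R\}$ stays uniformly away from the poles of the logistic function. The integrals defining $I_{\rm cen}$ are therefore analytic in $\beta_1$ there.

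So $\Psi$ is analytic on each open half-line and is nonzero near the origin. It has only finitely many zeros in any bounded interval.

**Part (c).** For $a\in L^2(P_w)$, put

$$L_a(x)=\int a(z)\,e^{-\mu^2/(2\sigma_x^2)}e^{\mu x/\sigma_x^2}\,dP_w .$$

Since $z$ is bounded, $L_a$ is entire of order at most one. Both inverse links are entire, so (12) extends to

$$L_b(x)+h(\beta_0+\beta_1x)L_a(x)=0,\qquad x\in\mathbb C .$$

An entire quotient of two entire functions of order at most one has order at most one. However, $\Phi$ has order two, and $1-\exp(-e^t)$ has infinite order. Since $\beta_1\ne0$, we must have $L_a\equiv0$, and then $L_b\equiv0$.

The map $z\mapsto\mu$ is one-to-one, so $a=b=0$. Appendix D.1 gives $I_{\rm read}=I_{\rm cen}$. ∎
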